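\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand\real{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\ip[1]{\langle #1\rangle}
\newcommand\Acl{A_{\mathrm{c\ell}}}
\newcommand\smallmat[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Global stability of saturated linear feedbacks depends on the arithmetic of the plant frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neutrally stable, stabilizable, single-input plants in linear state feedback through a symmetric saturation. If the loop transfer function has a residue with negative real part at a pole $i\omega$, $\omega>0$, then scaling the gain down destabilizes the linear loop. We prove that some such gain is nevertheless globally stabilizing if and only if one of $3\omega,5\omega,\dots$ is also a plant frequency. Gains whose imaginary-axis residues all have positive real part are globally stabilizing once scaled down. For plants without an integrator, all globally stabilizing gains of this second kind tolerate small errors in the gain and the frequencies if and only if the frequencies are rationally independent. As consequences, we prove a conjecture of Cristofaro and Zaccarian and show that their certificate is exact for plants with purely imaginary spectrum up to order three. For two undamped modes, no semialgebraic test, and in particular no linear matrix inequality of fixed size, is exact on any interval of frequency ratios.
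\end{abstract}

\section{Introduction}

It has been known since Fuller's work on the triple integrator \cite{Fuller,SY} that input saturation can destroy the global stability of a linear feedback even when the plant has no exponentially unstable mode. Consider the single-input closed loop
\begin{equation}\label{eq:CL}
\dot x=A_0x-B\sat(Kx),\qquad \sat(y)=\max\{-1,\min\{1,y\}\},
\end{equation}
with $x\in\real^n$. We call $K$ \emph{globally stabilizing} if the origin of \eqref{eq:CL} is globally asymptotically stable (GAS). This requires $\Acl:=A_0-BK$ to be Hurwitz. Unless otherwise stated, we assume that $(A_0,B)$ is stabilizable and that $A_0$ is not Hurwitz but is neutrally stable, namely
\[
\exists P_0\succ0:\quad A_0^\top P_0+P_0A_0\preceq0 .
\]
Passivity then provides some globally stabilizing gains \cite{LCS}. Describing all of them is harder. In the plane, they are the gains making $\Acl$ Hurwitz \cite{YSSJ}. In higher order, Popov-type Lyapunov functions give sufficient conditions, see for example \cite{TB}.

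Cristofaro and Zaccarian \cite{CZ} recently approached the problem through \emph{extended forms}, which are quadratic forms in $x$ and $\dz(Kx):=Kx-\sat(Kx)$. Using $\frac12x^\top P_0x+hF(Kx)$ with $F(y):=\frac12(y^2-\dz(y)^2)$, they prove GAS when $\Acl$ is Hurwitz and, for some $P_0$, $h$, $\mu$,
\begin{equation}\label{eq:cert}
\begin{gathered}
P_0\succeq0,\quad A_0^\top P_0+P_0A_0\preceq0,\quad P_0+hK^\top K\succ0,\\
P_0B-hA_0^\top K^\top=\mu K^\top,\quad \mu\ge0,\quad \mu+hKB>0 .
\end{gathered}
\end{equation}
They show that this linear matrix inequality (LMI) is exact for the integrator, the double integrator and the oscillator. They conjecture that it also captures all globally stabilizing gains for the cascade of an integrator and an oscillator, and they apply it to a cart-pendulum with two undamped modes. We ask whether this list of exact results can be continued to a second oscillator, by \eqref{eq:cert} or by any other test.

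The answer is best expressed through residues. Under our assumptions the imaginary eigenvalues of $A_0$ are simple. Write them as $\pm i\omega_j$, with distinct \emph{frequencies} $\omega_1,\dots,\omega_m\ge0$. Let $c_j$ be twice the residue of $G(s):=K(sI-A_0)^{-1}B$ at $i\omega_j$, or the residue itself if $\omega_j=0$. For small $\eps>0$, the matrix $A_0-\eps BK$ is Hurwitz if
\begin{equation}\label{eq:pos}
\re c_j>0,\qquad j=1,\dots,m,
\end{equation}
and is exponentially unstable if some $\re c_j<0$. At large amplitude the saturation acts like a small gain, so one expects $\re c_j\ge0$ to be necessary for GAS. The conjecture of \cite{CZ} is precisely this statement for the integral oscillator. The circle, Popov and Zames--Falb criteria enforce this sign, because they also cover the nonlinearities $\eps\sat$. So do extended forms, as we prove in the appendix.

\begin{prop}\label{prop:forms}
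Let $A_0$ have purely imaginary spectrum and let $\Acl$ be Hurwitz. If some extended form is positive definite and nonincreasing along all solutions of \eqref{eq:CL}, then $\re c_j\ge0$ whenever $\omega_j>0$.
\end{prop}

We show that the sign condition at $\omega_j>0$ is necessary for GAS exactly when none of $3\omega_j,5\omega_j,\dots$ is a frequency (Theorem~\ref{th:odd}). Otherwise, a harmonic generated by the saturation can be used to damp the offending mode. We also show that \eqref{eq:pos} is sufficient at low gain, whatever the resonances (Theorem~\ref{th:low}). For nonsingular $A_0$, GAS under \eqref{eq:pos} is always robust exactly when the frequencies are rationally independent (Theorem~\ref{th:rat}). Hence the set of GAS loops with two undamped modes distinguishes rational from irrational frequency ratios, and no algebraic test describes it.

Obstructions to algebraic tests are known in other settings. They go back to Arnold \cite{Arnold} for local stability of nonlinear equilibria, where the $1{:}3$ resonance also plays a role \cite{KS}, and they occur for switched systems \cite{AJ}. Stability is undecidable for polynomial vector fields \cite{Korda,SLL} and for discrete-time systems with many saturations \cite{BBKT}. We know of no earlier obstruction for continuous-time loops with a single saturation, and ours needs only four states. Among our tools, averaging in a rotating frame was used by Chitour \cite{Chitour} for the saturated double oscillator. The norm $N$ below is, up to coordinates, the limit support function of reachable sets used by Fedorov and Ovseevich \cite{FO} to design nonlinear feedbacks. The large cycles of Section~\ref{sec:rat} are akin to those studied by Krasnosel'skii \cite{Kras}.

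Section~\ref{sec:avg} introduces averaged extended forms. Sections~\ref{sec:odd} and~\ref{sec:rat} prove the two arithmetic criteria. Section~\ref{sec:cases} applies them in orders three and four, and Section~\ref{sec:concl} concludes.

{\bf Notation}. $E$ is the real space of vectors $z\in\mathbb C^m$ with $z_j$ real if $\omega_j=0$, with inner product $\ip{z,z'}=\re\sum_j\bar z_jz'_j$. We set $\one=(1,\dots,1)$, $J=\mathrm{diag}(i\omega_j)$ and $y_z(t)=\ip{\one,e^{Jt}z}$. Since the frequencies are distinct, $y_z$ vanishes on an interval only if $z=0$. We keep the symbols $J$ and $\one$ for their restrictions to a group of coordinates.

\section{Averaged extended forms}\label{sec:avg}

Let $u=\sat(Kx)$. By stabilizability, the undamped modal coordinates can be normalized so that $\dot x_j=i\omega_jx_j-u$. Then $Kx=\sum_j\re(c_jx_j)+K_Hx_H$, where $x_H$ is the exponentially stable part of the state, and $K\mapsto(c,K_H)$ is a linear isomorphism. With $z_j=c_jx_j$ we obtain
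\begin{equation}\label{eq:modal}
\dot z=Jz-cu,\quad \dot x_H=A_Hx_H-B_Hu,\quad u=\sat(y),\quad y=\ip{\one,z}+K_Hx_H,
\end{equation}
with $A_H$ Hurwitz. This is a change of coordinates when all $c_j\neq0$, as is the case if $\Acl$ is Hurwitz. Since $|u|\le1$, the state $x_H$ has an ultimate bound independent of $K$.

Let $\T$ be the closure of $\{e^{Jt}:t\in\real\}$. It is a torus, and we denote its normalized Haar measure by $dg$. We average the term $F(Kx)$, and its large-amplitude limit, over the free motion:
\[
\Phi(z)=\int_\T F(\ip{\one,gz})\,dg,\qquad N(z)=\int_\T|\ip{\one,gz}|\,dg .
\]
For $z\ne0$, the analytic function $g\mapsto\ip{\one,gz}$ is not identically zero, so it vanishes only on a null set. Hence each $\Psi\in\{\Phi,N\}$ is convex, even, $\T$-invariant, positive definite, radially unbounded, and $C^1$ away from the origin. Convexity and invariance give
\begin{equation}\label{eq:euler}
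\ip{\nabla\Psi(z),z}\ge\Psi(z),\qquad \ip{\nabla\Psi(z),Jz}=0 .
\end{equation}
Since $F'=\sat$, Weyl's equidistribution theorem shows that the components of the gradient are Fourier coefficients:
\begin{equation}\label{eq:grad}
\partial_j\Phi(z)=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega_jt}\sat(y_z(t))\,dt .
\end{equation}
The same holds for $N$ with $\sign$ in place of $\sat$. The averaged loop, and the derivative of $\Psi$ along it, are
\begin{equation}\label{eq:avg}
\xi_j'=-c_j\,\partial_j\Psi(\xi),\qquad \Psi(\xi)'=-\sum_j\re c_j\,|\partial_j\Psi(\xi)|^2 .
\end{equation}
We call $c$ \emph{dissipative for $\Psi$} if all $\re c_j\ge0$ and no solution of \eqref{eq:avg} on $[0,\infty)$ keeps $\Psi$ at a positive constant value. The next lemma transfers this property to
\begin{equation}\label{eq:pert}
\dot z=\tilde Jz-\eps\tilde c\,\sat(\ip{\one,z}+v(t)),\qquad \tilde J=\mathrm{diag}(i\tilde\omega_j),\quad |v(t)|\le\bar v .
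\end{equation}

\begin{lemma}\label{lem:bound}
Let $c$ be dissipative for $N$.
\begin{enumerate}
\item[(i)] For each $\bar v$ there is $\bar\rho$ such that all solutions of \eqref{eq:pert} satisfy $\limsup|z(t)|\le\bar\rho$, for $\tilde\omega=\omega$, all $\eps\in(0,1]$ and all $\tilde c$ in a neighborhood of $c$. If $\omega_1,\dots,\omega_m$ are rationally independent, $\tilde\omega$ may also range over a neighborhood of $\omega$.
\item[(ii)] Let $c$ also be dissipative for $\Phi$, and let $(\tilde\omega,\tilde c)=(\omega,c)$. For each $r>0$, if $\eps>0$ and $\bar v$ are small enough, then all solutions satisfy $\limsup|z(t)|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a solution \emph{halves} $\Psi$ if $\Psi$ reaches half its initial value without first reaching twice that value. For (i), it suffices to find $\rho_0$ and a neighborhood for which all solutions with $N(z(0))\ge\rho_0$ halve $N$. Indeed, applying this from every initial time gives $\limsup N(z(t))\le2\rho_0$.

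Suppose there are none. Then there are solutions $z_n$ that do not halve $N$, with $\rho_n:=N(z_n(0))\to\infty$, $\eps_n\le1$ and $(\tilde J_n,\tilde c_n)\to(J,c)$. In both cases of the statement $e^{\tilde J_nt}\in\T$, because for independent frequencies $\T$ is the full torus. With $t=\rho_n\tau/\eps_n$, put $g_n(\tau)=e^{\tilde J_nt}$ and $\xi_n(\tau)=g_n(\tau)^{-1}z_n(t)/\rho_n$. Then $N(z_n)=\rho_nN(\xi_n)$ and
\begin{equation}\label{eq:xin}
\xi_n'=-g_n^{-1}\tilde c_n\,\sat\big(\rho_n\ip{\one,g_n\xi_n}+v_n\big).
\end{equation}
These functions are uniformly Lipschitz, so a subsequence converges locally uniformly to some $\xi$ with $N(\xi(0))=1$.

A nontrivial character of $\T$ takes at $e^{\tilde J_nt}$ the value $e^{i\lambda_nt}$, where $\lambda_n$ has a nonzero limit. Since $\rho_n/\eps_n\to\infty$, on any compact interval the image of $d\tau$ under $\tau\mapsto(\tau,g_n(\tau))$ converges weakly to $d\tau\,dg$. If $\xi\ne0$ on that interval, the closed set $\{(\tau,g):\ip{\one,g\xi(\tau)}=0\}$ is null. Outside any neighborhood of it, the saturation in \eqref{eq:xin} equals $\sign\ip{\one,g_n\xi}$ for large $n$. Passing to the limit in the integral form of \eqref{eq:xin}, we find that $\xi$ solves \eqref{eq:avg} with $\Psi=N$ as long as $\xi\neq0$.

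Thus $N(\xi)$ is nonincreasing. It must fall below $1/2$, since otherwise a limit of time translates of $\xi$ would contradict dissipativity. So $z_n$ halves $N$ for large $n$, a contradiction.

For (ii), item (i) gives a level $\lambda_1$ such that all solutions eventually satisfy $\Phi\le\lambda_1$ when $\eps,\bar v\le1$. Fix $\lambda_0\in(0,\lambda_1)$ and repeat the argument with $\rho_n=1$, $\eps_n\to0$, $\bar v_n\to0$ and $\Phi(z_n(0))\in[\lambda_0,\lambda_1]$. The limit now solves \eqref{eq:avg} with $\Psi=\Phi$. Hence, for small $\eps$ and $\bar v$, all solutions starting between these levels halve $\Phi$, and $\limsup\Phi(z(t))\le2\lambda_0$.
\end{proof}

\begin{lemma}\label{lem:open}
If \eqref{eq:modal} is GAS and $c$ is dissipative for $N$, then GAS persists under small changes of $(c,K_H)$. If the frequencies are rationally independent, it persists under small changes of $(\omega,c,K_H)$.
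\end{lemma}

\begin{proof}
Lemma~\ref{lem:bound}(i), with $v$ the contribution of $x_H$ to $y$, gives a compact set that is entered by all solutions of all nearby loops. A quadratic Lyapunov function for $\Acl$ gives an open ball contained in the basin of attraction of all nearby loops. The nominal loop takes the compact set into this ball in finite time. By continuous dependence, so do the nearby loops.
\end{proof}

Our first main result needs neither the equality constraint in \eqref{eq:cert} nor any assumption on the frequencies.

\begin{theo}\label{th:low}
If $K$ satisfies \eqref{eq:pos}, then the solutions of \eqref{eq:CL} have a common ultimate bound, and $\eps K$ is globally stabilizing for all small $\eps>0$.
\end{theo}

\begin{proof}
By \eqref{eq:euler} and \eqref{eq:avg}, $c$ is dissipative for $N$ and for $\Phi$. Lemma~\ref{lem:bound}(i) gives the bound. For the gain $\eps K$ with $\eps$ small, Lemma~\ref{lem:bound}(ii) with $v=\eps K_Hx_H$ shows that every solution eventually satisfies $|y|<1$. It then converges to zero, because $A_0-\eps BK$ is Hurwitz.
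\end{proof}

\section{GAS with a residue of the wrong sign}\label{sec:odd}

We now determine when the sign of a residue is forced by GAS.

\begin{theo}\label{th:odd}
Let $\omega_j>0$ be a frequency of the plant.
\begin{enumerate}
\item[(i)] If none of $3\omega_j,5\omega_j,7\omega_j,\dots$ is a frequency, then \eqref{eq:CL} has an unbounded solution for every $K$ with $\re c_j<0$.
\item[(ii)] Otherwise, there is a nonempty open set of globally stabilizing gains with $\re c_j<0$.
\end{enumerate}
\end{theo}

In the two subsections below we relabel the modes and rescale time so that $j=1$ and $\omega_1=1$. We write $z=(z_1,w)$.

\subsection{Divergence in the absence of odd harmonics}

We construct a solution along which $|z_1|$ grows linearly and $w$ grows more slowly. Nothing is assumed about the other residues, so its initial condition is found by a retraction argument of Wa\.zewski type.

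\begin{proof}[Proof of Theorem~\ref{th:odd}(i)]
Discard the modes with zero residue, which do not affect $u$. Let $\sigma=-2\re c_1>0$, and let $R=-e^{\pi J}$ act on the space of $w$. The map $R$ is orthogonal and, by hypothesis, $I-R$ is invertible.

\emph{Step 1: the half-turn map.} Start with $z_1=\rho>0$ large, $v:=w/\rho$ small, and $x_H$ in the bounded symmetric set reachable from zero with $|u|\le1$. The argument of $z_1$ increases at the rate $1+O(1/\rho)$. Let $T$ be the time at which it reaches $\pi$, and set $(\rho^+,w^+,x_H^+)=-(z_1,w,x_H)(T)$. This map is continuous. Since the loop is odd, its iterates lie, up to sign, on a solution.

On $[0,4]$ we have $y(t)/\rho=\cos t+y_v(t)+O(1/\rho)$. On this interval $\cos t+y_v(t)$ has a single zero $t_*=\pi/2+y_v(\pi/2)+O(|v|^2)$, where its slope is close to $-1$. So $u(t)=\sign(t_*-t)$ outside an interval of length $O(1/\rho)$, and $\int_0^Te^{-it}u\,dt=2+O(|v|+1/\rho)$. From $z_1(T)=e^{iT}(\rho-c_1\int_0^Te^{-it}u\,dt)$ we get
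\begin{equation}\label{eq:rho}
\rho^+=\rho+\sigma+O(|v|+1/\rho),\qquad T=\pi+\frac{2\im c_1+O(|v|+1/\rho)}{\rho}.
\end{equation}
Let $c'$ be the $w$-part of $c$. Substituting the expansions of $T$ and $t_*$ in $w^+=-e^{JT}w+\int_0^Te^{J(T-t)}c'u\,dt$ gives, for a constant vector $b$ and a constant real-linear map $L$,
\[
w^+=Rw+b+Lw/\rho+O(|v|^2+1/\rho).
\]

\emph{Step 2: a normal form.} The operator $X\mapsto R^{-1}XR$ is orthogonal on real matrices. We can therefore write $R^{-1}L=\sigma M+X-R^{-1}XR$ with $M$ commuting with $R$. The variable $\tilde w=(I+X/\rho)(w-(I-R)^{-1}b)$ then satisfies
\[
\tilde w^+=R(I+\sigma M/\rho)\tilde w+O(|v|^2+1/\rho).
\]
Choose $\gamma\in(0,1)$ such that $M_\gamma:=M-\gamma I$ has no eigenvalue on the imaginary axis, and put $\zeta=\rho^{-\gamma}\tilde w$. For bounded $\zeta$ we have $v=O(\rho^{\gamma-1})$, and \eqref{eq:rho} yields, uniformly as $\rho\to\infty$,
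\[
\rho^+=\rho+\sigma+o(1),\qquad \zeta^+=R(I+\sigma M_\gamma/\rho)\zeta+o(1/\rho).
\]

\emph{Step 3: an orbit with bounded $\zeta$.} Split $\zeta=\zeta_s+\zeta_u$ along the stable and unstable subspaces of $M_\gamma$. Use the norms $\|\zeta_s\|^2=\int_0^\infty|e^{M_\gamma t}\zeta_s|^2dt$ and $\|\zeta_u\|^2=\int_0^\infty|e^{-M_\gamma t}\zeta_u|^2dt$. The subspaces and the norms are $R$-invariant. The map $I+\sigma M_\gamma/\rho$ contracts the first norm and expands the second, by a relative amount of order $1/\rho$. Hence, for large $\rho_0$, on the region $\rho\ge\rho_0$, $\|\zeta_s\|\le1$, $\|\zeta_u\|\le1$ we have
\[
\rho^+\ge\rho+\tfrac\sigma2,\quad \|\zeta_s^+\|\le1,\quad \|\zeta_u^+-R\zeta_u\|<1,\quad \|\zeta_u\|=1\Rightarrow\|\zeta_u^+\|>1 .
\]
It suffices to find an orbit that stays in this region, which is immediate if the unstable subspace is trivial. Otherwise, modify the map by retracting $\zeta_u^+$ radially onto the unit ball. Let $H_n(\zeta_u)$ be the unstable component after $n$ modified steps from $\rho=\rho_0$, $\zeta_s=0$, $x_H=0$.

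A modified orbit that reaches the unit sphere remains on it. On the sphere, $H_{n+1}$ is never antipodal to $RH_n$, so $H_n$ is homotopic to $R^n$ and is not null-homotopic. Therefore $H_n$ cannot map the whole ball into the sphere. A point with $\|H_n(\zeta_u)\|<1$ has undergone no retraction, so its true orbit stays in the region for $n$ steps. An accumulation point of such points has an orbit that stays there forever, and along it $\rho\to\infty$.
\end{proof}

\subsection{Stabilization through an odd harmonic}

Suppose now that an odd integer $q\ge3$ is a frequency. We first construct a globally stabilizing gain with $\re c_1=0$, and then perturb it by Lemma~\ref{lem:open}. The point is that a square wave has a nonzero $q$-th harmonic, so that the first mode cannot oscillate at large amplitude without exciting a damped mode.

\begin{lemma}\label{lem:rigid}
Let $c_1=i$ and $c_j>0$ for $j\ne1$. Then $c$ is dissipative for $N$. Moreover, every solution of \eqref{eq:avg} on $[0,\infty)$ that keeps $\Psi=\Phi$ at a positive constant value lies in
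\[
\mathcal Z=\{(z_1,0):\ z_1\ne0,\ \partial_j\Phi(z_1,0)=0\text{ for all }j\ne1\}.
\]
The set $\mathcal Z$ is a union of circles, and $\mathcal Z\cup\{0\}$ is compact.
\end{lemma}

\begin{proof}
Let $\xi=(\xi_1,w)$ solve \eqref{eq:avg} with $\Psi(\xi)$ a positive constant. Then $\partial_j\Psi(\xi)=0$ for $j\ne1$, so $w$ is constant. By \eqref{eq:euler}, $\xi_1\neq0$ and $\partial_1\Psi(\xi)=\kappa(\tau)\xi_1$ with $\kappa$ real and $\kappa|\xi_1|^2\ge\Psi(\xi)$. Thus $\xi_1'=-i\kappa\xi_1$, and $\xi_1$ runs over a whole circle of some radius $a>0$.

Consequently $w$ minimizes both convex functions $\Psi(a,\cdot)$ and $\Psi(-a,\cdot)$. By evenness, $-w$ also minimizes $\Psi(a,\cdot)$, and by convexity so does $0$. Hence $\partial_j\Psi(a,0)=0$ for all $j\ne1$. For $\Psi=N$ this is impossible, because \eqref{eq:grad} gives $|\partial_jN(a,0)|=2/(\pi q)$ when $\omega_j=q$. For the same index, $|\partial_j\Phi(a,0)|\to2/(\pi q)$ as $a\to\infty$, so $\mathcal Z$ is bounded. It is a union of circles by $\T$-invariance.

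For $\Psi=\Phi$ it remains to show that $w=0$. The vanishing quantity $\ip{\nabla\Phi(a,w)-\nabla\Phi(a,0),(0,w)}$ is the integral over $\T$ of a continuous nonnegative function, whose value at $e^{Jt}$ is
\[
\big[\sat(a\cos t+y_w(t))-\sat(a\cos t)\big]\,y_w(t).
\]
So $y_w(t)=0$ whenever $|a\cos t|<1$, which gives $w=0$.
\end{proof}

First-order averaging gives no damping on $\mathcal Z$, and we must go to second order. Split $z=(p,d)$, where $p$ collects the coordinates whose frequency is an odd integer, including $z_1$. Consider
\begin{equation}\label{eq:nominal}
\dot z=Jz-\eps c\,\sat\ip{\one,z},
\end{equation}
with $c_1=i$, with $c_j=1$ for the other coordinates of $p$, and with $c_j=\eta\in(0,1]$ for those of $d$. From now on $\Phi$ and $\mathcal Z$ refer to the modes in $p$ alone, so that $\Phi(p)=\frac1\pi\int_0^\pi F(y_p)\,dt$. With $R=-e^{\pi J}$ on the space of $d$, the map $z\mapsto z^+:=-z(\pi)$ reads
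\begin{equation}\label{eq:pimap}
p_j^+=p_j-\eps c_j\int_0^\pi e^{-i\omega_jt}u\,dt,\qquad d^+=Rd+\eps\eta\int_0^\pi e^{J(\pi-t)}\one\,u\,dt .
\end{equation}
Again $R$ is orthogonal and $I-R$ is invertible.

\begin{lemma}\label{lem:second}
The function $\Phi$ is $C^2$. There are continuous functions $Q,Q_1,\ell$ of $p$, independent of $\eta$, such that for $d=\eps\delta$, uniformly for bounded $(p,\delta)$,
\begin{equation}\label{eq:exp}
\Phi(p^+)-\Phi(p)=-\eps\pi\sum_{j\ne1}|\partial_j\Phi(p)|^2+\eps^2\big(Q+\eta Q_1+\ip{\ell,\delta}\big)+o(\eps^2).
\end{equation}
The mean of $Q$ over each circle of $\mathcal Z$ is negative.
\end{lemma}

\begin{proof}
The function $y_p$ is analytic and $\pi$-antiperiodic, so $|y_p|=1$ only at finitely many times in $[0,\pi]$. Hence the indicator $\chi_p$ of $\{|y_p|<1\}$ depends continuously on $p$ in $L^1(0,\pi)$, and $\Phi$ is $C^2$. By compactness, the set of times where $|y_p|$ is within $O(\eps)$ of $1$ has measure $o(1)$, uniformly for bounded $p$. Therefore, uniformly and in $L^1(0,\pi)$,
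\[
u(t)=\sat y_p(t)+\eps\chi_p(t)\Big(y_\delta(t)-\int_0^ty_c(t-t')\sat y_p(t')\,dt'\Big)+o(\eps).
\]
Here $y_c$ is affine in $\eta$. Substitution in \eqref{eq:pimap} and Taylor's formula give \eqref{eq:exp}.

To compute $Q$ we may delete the modes in $d$. Let $p=(ae^{i\theta},0)\in\mathcal Z$ and $u_0(t)=\sat(a\cos(t+\theta))$. Since $\Phi(\cdot,0)$ is radial, $\partial_1\Phi(p)=\kappa p_1$ with $\kappa=\kappa(a)>0$. Then $p^+=((1-i\pi\kappa\eps)p_1,0)+O(\eps^2)$. The other components of $\nabla\Phi$ vanish at $p$, so
\begin{equation}\label{eq:radial}
\Phi(p^+)-\Phi(p)=\tfrac\kappa2\big(|p_1^+|^2-a^2\big)+o(\eps^2).
\end{equation}
For each odd frequency $k\ge3$, let $s_k$ be the real part of the corresponding coordinate. From $\dot z_1=iz_1-i\eps u$ we obtain the exact Popov identity
\begin{equation}\label{eq:popov}
\frac{d}{dt}\Big(\tfrac12|z_1|^2-\eps F(y)\Big)=-\eps u\sum_k\dot s_k .
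\end{equation}
We have $s_k=-\eps W_k+O(\eps^2)$ in $C^1$, where $W_k(t)=\int_0^t\cos(k(t-t'))u_0(t')\,dt'$ solves $\ddot W+k^2W=\dot u_0$. By the definition of $\mathcal Z$, $u_0$ has no $k$-th harmonic, so $W_k(0)=W_k(\pi)=0$. Also $y(0)=a\cos\theta$ and $-y(\pi)=a\cos\theta+\pi\kappa\eps a\sin\theta+O(\eps^2)$. Integrating \eqref{eq:popov} over $[0,\pi]$, integrating by parts and using \eqref{eq:radial}, we find
\[
Q(p)=\pi\kappa^2a\sin\theta\,\sat(a\cos\theta)-\kappa\sum_k\int_0^\pi\dot u_0W_k\,dt .
\]
The first term has zero mean in $\theta$. We finish by proving that
\begin{equation}\label{eq:key}
\int_0^\pi\dot u_0W_k\,dt=\frac1{k^2-1}\int_0^\pi\dot u_0^2\,dt>0 .
\end{equation}
The function $\dot u_0$ is $\pi$-antiperiodic and orthogonal to $e^{\pm ikt}$ on every interval of length $\pi$. So every solution $W$ of $\ddot W+k^2W=\dot u_0$ is $\pi$-antiperiodic, and $\int\dot u_0W$ over such an interval depends neither on the interval nor on $W$. Shift time so that $u_0=\sat(a\sin t)$. On $[-\frac\pi2,\frac\pi2]$ we then have $\dot u_0=a\cos t$ for $|t|<t_0:=\arcsin\min\{1,1/a\}$, and $\dot u_0=0$ elsewhere. Choose $W$ with $W=\dot W=0$ at $-t_0$. Orthogonality gives $W=\dot W=0$ at $t_0$ as well. Two integrations by parts yield
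\[
\int_{-t_0}^{t_0}\dot u_0^2\,dt=\int_{-t_0}^{t_0}(\ddot W+k^2W)\,a\cos t\,dt=(k^2-1)\int_{-t_0}^{t_0}\dot u_0W\,dt,
\]
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:odd}(ii)]
We show that, for a small fixed $\eta$, system \eqref{eq:nominal} is GAS for all small $\eps>0$. This suffices. Indeed, \eqref{eq:modal} with residues $\eps c$ and $K_H=0$ is then a GAS cascade. By Lemmas~\ref{lem:rigid} and~\ref{lem:open}, all nearby gains are globally stabilizing, including those with $\re c_1<0$.

\emph{Step 1: local stability.} For $j\ne1$, the closed-loop eigenvalue near $i\omega_j$ has negative real part for small $\eps$, since $c_j>0$. The eigenvalue near $i$ solves
\[
(s^2+1)\Big(1+\eps\sum_{j\ne1}\frac{c_js}{s^2+\omega_j^2}\Big)=\eps,\quad\text{so}\quad \re s=-\frac{\eps^2}2\sum_{j\ne1}\frac{c_j}{\omega_j^2-1}+O(\eps^3).
\]
The last sum is positive for small $\eta$, so the closed-loop matrix of \eqref{eq:nominal} is Hurwitz for small $\eps$. As $J$ is skew-symmetric with simple eigenvalues, the eigenvectors are nearly orthonormal, and the transition matrix has norm at most $2$ for $t\ge0$. The basin of attraction therefore contains the ball of radius $r_0:=1/(2\sqrt m)$.

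Suppose that GAS fails along a sequence $\eps\to0$. Let $\Lambda_\eps$ be the union of the limit set of a nonconvergent solution and its opposite. By Lemmas~\ref{lem:rigid} and~\ref{lem:bound}(i), this is a nonempty compact invariant set on which $r_0\le|z|\le\bar\rho$, with $\bar\rho$ independent of $\eps$.

\emph{Step 2: $d=O(\eps)$ on $\Lambda_\eps$.} Define the Lipschitz functions
\[
f(p,d)=\int_0^\pi e^{J(\pi-t)}\one\,\sat(y_p+y_d)\,dt,\qquad b(p)=(I-R)^{-1}f(p,0),
\]
with values in the space of $d$, and put $\tilde d=d-\eps\eta\,b(p)$. By \eqref{eq:pimap},
\begin{gather*}
\tilde d^+=R\tilde d+\eps\eta\big(f(p,\tilde d)-f(p,0)\big)+O(\eps^2),\\
\ip{R\tilde d,f(p,\tilde d)-f(p,0)}=-\int_0^\pi y_{\tilde d}\,\big[\sat(y_p+y_{\tilde d})-\sat y_p\big]\,dt .
\end{gather*}
The last integrand is nonnegative. Since $y_p$ has a zero in $[0,\pi]$ and $|p|\le\bar\rho$, we have $|y_p|\le\frac12$ on a subinterval of fixed length. There the integrand is at least $\min\{y_{\tilde d}^2,|y_{\tilde d}|/2\}$. As $\tilde d$ is bounded, and $\int y_{\tilde d}^2$ over such an interval is uniformly positive definite in $\tilde d$, the integral is at least $\alpha_0|\tilde d|^2$ for some $\alpha_0>0$. Hence $|\tilde d^+|\le(1-\eps\eta\alpha_0/2)|\tilde d|+O(\eps^2)$ for small $\eps$. The map $z\mapsto z^+$ takes $\Lambda_\eps$ onto itself, so $\max_{\Lambda_\eps}|\tilde d|=O(\eps)$, as claimed.

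\emph{Step 3: a limit measure.} Each $\Lambda_\eps$ carries a probability measure invariant under the flow and under $z\mapsto-z$, hence under $z\mapsto z^+$. Let $\nu_\eps$ be its image in the bounded variables $(p,\delta)=(p,d/\eps)$, and let $\nu$ be a weak limit point. Three properties follow by passing to the limit.

First, the $p$-marginal of $\nu$ is invariant under $e^{Jt}$, and $|p|\ge r_0$ on its support.

Second, $\nu$ is invariant under $(p,\delta)\mapsto(p,R\delta+\eta f(p,0))$. Testing this with $\ip{\ell(p),(I-R)^{-1}\delta}$ gives $\int\ip{\ell,\delta}\,d\nu=\eta\int\ip{\ell,b}\,d\nu$.

Third, for any $C^1$ function $\psi$, divide the identity $\int(\psi(p^+)-\psi(p))\,d\nu_\eps=0$ by $\eps$. In the limit, the derivative of $\psi$ along \eqref{eq:avg}, with $\Psi=\Phi$, has zero $\nu$-mean. That vector field is bounded and $C^1$, so the $p$-marginal is invariant under its flow. Taking $\psi=\Phi$ shows that $\Phi$ is constant along every orbit in the support. By Lemma~\ref{lem:rigid}, the support lies in the compact set $\mathcal Z_0=\mathcal Z\cap\{|p|\ge r_0\}$.

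\emph{Step 4: contradiction.} Integrate \eqref{eq:exp} against $\nu_\eps$. The left side gives zero and the first-order term is nonpositive. Dividing by $\eps^2$ and passing to the limit,
\[
0\le\int Q\,d\nu+\eta\int\big(Q_1+\ip{\ell,b}\big)\,d\nu\le-\alpha+\eta\beta .
\]
Here $-\alpha<0$ is the largest mean of $Q$ over a circle of $\mathcal Z_0$, and $\beta=\max_{\mathcal Z_0}|Q_1+\ip{\ell,b}|$. Neither depends on $\eta$. Having fixed $\eta$ so small that $\eta\beta<\alpha$, we reach a contradiction.
\end{proof}

\section{Robustness to frequency errors}\label{sec:rat}

Theorem~\ref{th:odd} singles out a discrete set of frequency ratios. We now show that every rational relation matters, even when all residues have the favorable sign. We call a gain \emph{robustly stabilizing} if \eqref{eq:modal} is GAS on a whole neighborhood of its parameters $(\omega,c,K_H)$.

\begin{theo}\label{th:rat}
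Let $A_0$ be nonsingular.
\begin{enumerate}
\item[(i)] If the frequencies are rationally independent, then every globally stabilizing gain satisfying \eqref{eq:pos} is robustly stabilizing.
\item[(ii)] Otherwise, there is $K$ satisfying \eqref{eq:pos} such that, for all small $\eps>0$, the gain $\eps K$ is globally stabilizing but not robustly stabilizing. More precisely, arbitrarily small changes of the frequencies and residues create a nonzero periodic solution.
\end{enumerate}
\end{theo}

\begin{proof}
Item (i) follows from Lemma~\ref{lem:open}. We prove (ii) in two steps.

\emph{Step 1: choice of the gain.} Let $S$ index a minimal rationally dependent set of frequencies. Up to a factor there is a single relation $\sum_{j\in S}k_j\omega_j=0$, and all $k_j\ne0$. On the subspace $E_S$ of vectors supported in $S$, the torus $\T$ acts by rotating the phases in the directions orthogonal to $k$. For nonzero $\xi\in E_S$, the derivatives of $N$ with respect to the phases,
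\[
\tau_j(\xi)=\re\big(\overline{\partial_jN(\xi)}\,i\xi_j\big),\qquad j\in S,
\]
therefore form a multiple of $k$.

This multiple is not always zero. Otherwise, $N$ would be invariant on $E_S$ under all phase rotations. Now $N(\xi)=\int|\ip{e,\xi}|\,d\lambda(e)$ on $E_S$, where $\lambda$ is the invariant probability measure on the $\T$-orbit of $\one\in E_S$, symmetrized under $e\mapsto-e$. An even measure on a sphere is determined by the function $\xi\mapsto\int|\ip{e,\xi}|\,d\lambda(e)$ \cite[\S3.5]{Schneider}. So $\lambda$ would be invariant under all phase rotations, and its support would contain a torus of dimension $|S|$. But its support has dimension $|S|-1$.

Fix $\xi\in E_S$ with $\tau_j\ne0$ for all $j\in S$. In particular $\xi_j\neq0$ and $\partial_jN(\xi)\ne0$ for these $j$. Define $K$ by $K_H=0$ and
\[
c_j=\frac{i\tau_j\xi_j}{\partial_jN(\xi)}\quad(j\in S),\qquad c_j=1\quad(j\notin S).
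\]
For $j\in S$ we have $\re c_j=\tau_j^2/|\partial_jN(\xi)|^2>0$. By Theorem~\ref{th:low}, $\eps K$ is globally stabilizing for small $\eps$.

\emph{Step 2: nearby periodic solutions.} Fix $\eps>0$. Let $T\to\infty$ along a sequence such that $e^{i\omega_jT}\to1$ for $j\in S$. Choose $\tilde\omega_j$ closest to $\omega_j$ subject to
\[
e^{i\tilde\omega_jT}=e^{i\eps\tau_j/T}\quad(j\in S),\qquad e^{i\tilde\omega_jT}=-1\quad(j\notin S).
\]
Then $\tilde\omega\to\omega$, and $(\tilde\omega_j-\omega_j)T\to0$ for $j\in S$. Consider the loop with frequencies $\tilde\omega$ and the following data. For $j\in S$, take $z_j(0)=T^2\xi_j$ and an unknown residue $\tilde c_j$ with $|\tilde c_j-\eps c_j|\le1$. For $j\notin S$, take $\tilde c_j=\eps$ and an unknown $z_j(0)$ with $|z_j(0)|\le\eps T/2$. The integrals $I_j=\int_0^Te^{-i\tilde\omega_jt}u\,dt$ depend continuously on the unknowns, and $z_j(T)=e^{i\tilde\omega_jT}(z_j(0)-\tilde c_jI_j)$.

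Uniformly in the unknowns and in $t\in[0,T]$, we have $y(t)/T^2=y_\xi(t)+o(1)$. By equidistribution, $u=\sign y_\xi$ outside a set of times of measure $o(T)$. Hence $I_j/T\to\partial_jN(\xi)\neq0$ uniformly, for $j\in S$. For large $T$ the condition $z(T)=z(0)$ can thus be written as
\[
\tilde c_j=\frac{(1-e^{-i\eps\tau_j/T})\,T^2\xi_j}{I_j}\quad(j\in S),\qquad z_j(0)=\frac{\eps I_j}2\quad(j\notin S).
\]
The first right side tends uniformly to $\eps c_j$, and the second has modulus at most $\eps T/2$. Brouwer's theorem gives a solution for every large $T$, with $\tilde c\to\eps c$. The corresponding $z$ is nonzero and $T$-periodic, and $x_H$ has a $T$-periodic response to it.
\end{proof}

\section{Case studies: orders three and four}\label{sec:cases}

\subsection{Saturated integral oscillator}

The following corollary settles the conjecture in \cite[Remark~2]{CZ}.

\begin{coro}\label{cor:three}
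For $A_0=\smallmat{0&1&0\\-1&0&1\\0&0&0}$, $B=\smallmat{0\\0\\1}$ and $K=[k_1\ k_2\ k_3]$, system \eqref{eq:CL} is GAS if and only if $-k_3<k_1\le0$ and $k_2k_3>k_1$. More generally, consider any controllable single-input plant of order at most three with purely imaginary spectrum, neutrally stable or not. Then GAS holds if and only if $\Acl$ is Hurwitz and \eqref{eq:cert} is feasible.
\end{coro}

\begin{proof}
The stated inequalities say that $\Acl$ is Hurwitz and $k_1\le0$. Under them, \eqref{eq:cert} is feasible and GAS holds by \cite[Prop.~4]{CZ} and its proof. Conversely, $G(s)=\frac{k_1+k_2s}{s(s^2+1)}+\frac{k_3}s$, so at the frequency $1$ we have $c=-k_1-ik_2$. By Theorem~\ref{th:odd}(i), $k_1>0$ produces an unbounded solution.

Up to coordinates and time scale, the remaining plants are the integrator, the double integrator, the oscillator and the triple integrator. For the first three, \eqref{eq:cert} is feasible whenever $\Acl$ is Hurwitz \cite[\S4]{CZ}. The last has no globally stabilizing gain \cite{Fuller,SY}.
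\end{proof}

\subsection{Two undamped modes}

Up to coordinates and time scale, a controllable plant consisting of two undamped modes with distinct frequencies is
\begin{equation}\label{eq:two}
A_0=\smallmat{0&-1&0&0\\1&0&0&0\\0&0&0&-\omega\\0&0&\omega&0},\qquad B=\smallmat{1\\0\\1\\0},\qquad \omega>1 .
\end{equation}
For $K=[k_1\ k_2\ k_3\ k_4]$ we have $c_1=k_1-ik_2$ and $c_2=k_3-ik_4$. Let $\mathcal S\subset(1,\infty)\times\real^4$ be the set of pairs $(\omega,K)$ for which the loop is GAS.

Recall that the sets definable in an o-minimal expansion of the real field include the semialgebraic sets, and are closed under Boolean operations, projections and taking boundaries. A definable subset of $\real$ is a finite union of points and intervals \cite{vdD}. The semialgebraic sets form such a structure, and so do the sets that can be defined using also the exponential function \cite{Wilkie}.

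\begin{coro}\label{cor:four}
For the plants \eqref{eq:two},
\begin{align*}
\{\omega:\ (\omega,K)\in\mathcal S\text{ for some $K$ with }k_1<0\}&=\{3,5,7,\dots\},\\
\{\omega:\ (\omega,K)\in\mathcal S\cap\partial\mathcal S\text{ for some $K$ with }k_1,k_3>0\}&=\mathbb Q\cap(1,\infty).
\end{align*}
Consequently, for every nonempty open interval $\mathcal I\subset(1,\infty)$, the set $\mathcal S\cap(\mathcal I\times\real^4)$ is neither semialgebraic nor definable in any o-minimal expansion of the real field.
\end{coro}

\begin{proof}
The first identity is Theorem~\ref{th:odd}. The second is Theorem~\ref{th:rat}, since a small change of the first frequency is undone by a small change of time scale. If $\mathcal S\cap(\mathcal I\times\real^4)$ were definable, the second identity would make $\mathbb Q\cap\mathcal I$ definable. This set is not a finite union of points and intervals.
\end{proof}

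Any LMI, bilinear matrix inequality or sum-of-squares program of fixed size, with coefficients polynomial in $(A_0,B,K)$, is feasible on a semialgebraic set. So none of them is equivalent to GAS for \eqref{eq:two}, however narrow the interval of frequency ratios. This way of limiting Lyapunov tests is used for switched systems in \cite{AJ}.

\begin{example}
Fix an odd $q\ge3$ and let $K=[-\delta\ \ {-\eps}\ \ \eps\ \ 0]$. Choose $\eps>0$ small, and then $\delta>0$ small. By the proof of Theorem~\ref{th:odd}(ii), the loop is GAS for $\omega=q$, and it remains so under small changes of $K$. Yet $A_0-\kappa BK$ is unstable for all small $\kappa>0$, and by Proposition~\ref{prop:forms} no extended form certifies the loop. If $\omega$ is moved slightly away from $q$, then $\Acl$ stays Hurwitz but an unbounded solution appears.
\end{example}

\begin{example}
The cart-pendulum of \cite[\S6]{CZ} has $\omega\approx3.77$. In the coordinates \eqref{eq:modal}, the matrix $P_0$ in \eqref{eq:cert} commutes with $J$, as in the appendix, and the equality in \eqref{eq:cert} makes each $c_j$ a positive multiple of $\mu-ih\omega_j$. The certified gains thus lie on the hypersurface $\omega k_2k_3=k_1k_4$. By Theorem~\ref{th:low}, every gain with $k_1,k_3>0$ is globally stabilizing once scaled down. By Theorem~\ref{th:odd}(i), no gain with $k_1<0$ or $k_3<0$ is globally stabilizing at any scale.
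\end{example}

\section{Conclusions}\label{sec:concl}

For neutrally stable single-input plants with a symmetric saturation, odd multiples among the frequencies decide whether the residue sign condition is necessary for GAS. In the absence of an integrator, rational relations decide whether GAS with favorable residues is always robust. For purely imaginary spectra, the exact LMI characterization holds up to order three, and no algebraic characterization exists in order four. Our smallness thresholds come from compactness and are not explicit. Theorems~\ref{th:low}--\ref{th:rat} do not cover a double integrator block, asymmetric saturations or several inputs.

\appendix
\section*{Proof of Proposition~\ref{prop:forms}}

In the coordinates \eqref{eq:modal}, an extended form reads $V=\ip{z,Pz}+u\ip{\ell,z}+\gamma u^2$ with $P$ symmetric. On the half-space $y>1$, positivity gives $P\succeq0$, and
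\[
\dot V=2\ip{Pz,Jz}-\ip{2Pc+J\ell,z}-\ip{\ell,c}\le0 .
\]
The quadratic part is then negative semidefinite. It has zero trace, so it vanishes. Thus $P$ commutes with $J$, and it multiplies each $z_j$ by some $p_j\ge0$. The linear part is bounded above on the half-space, so $2Pc+J\ell=\mu\one$ with $\mu\ge0$.

Suppose that $\re c_j<0$ for some $\omega_j>0$. On the hyperplane $y=0$ we have $\dot V=-\ip{J\one,z}\ip{\ell,z}\le0$. Since $J\one$ is a nonzero vector of this hyperplane, $\ell=\lambda J\one+h\one$ with $\lambda\ge0$. Therefore
\[
2p_kc_k=\mu+\lambda\omega_k^2-ih\omega_k,\qquad k=1,\dots,m .
\]
For $k=j$ this forces $p_j=\mu=\lambda=h=0$. As all $c_k\ne0$, we get $P=0$ and $\ell=0$. Then $V=\gamma u^2$ vanishes on the hyperplane $y=0$, contradicting positive definiteness. \qed

\end{document}
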